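# Exact Parameter Conditions for an Iterative Method for Equilibrium Problems and Slowly Varying Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Inchan's viscosity iteration for a monotone equilibrium problem and a sequence of nonexpansive mappings in a Hilbert space. We assume that a common solution exists, that the increments of the mappings tend to zero uniformly on bounded sets, and that a demiclosedness condition holds. Among all step sizes with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and all resolvent parameters $r_n>0$, we characterize the pairs that give strong convergence to the viscosity solution for every such problem and all relaxation parameters with $\limsup\beta_n<1$. The characterization consists of a Fourier condition on $\{\alpha_n\}$ and a condition on $\{r_n^2\}$ along Bohr sets. For example, when $\alpha_n=1/n$, it suffices that $r_n=1$ on a suitable set of arbitrarily small density. In contrast, $r_n^2=O(\alpha_n)$ along one arithmetic progression can destroy convergence.

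**Keywords:** countable nonexpansive mappings, equilibrium problems, viscosity approximation, resolvent parameters, Bohr sets

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $F:C\times C\to\mathbf R$, we write $EP(F)$ for the set of points $x\in C$ that solve the equilibrium problem

$$F(x,y)\ge0\quad\text{for all }y\in C.\tag{1}$$

The basic theory of (1) is due to Blum and Oettli [6] and Combettes and Hirstoaga [7].

Let $A$ be a strongly positive bounded linear operator, $f$ a contraction and $T$ a nonexpansive mapping. Building on Moudafi's viscosity method [14], Marino and Xu [12] used the iteration

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n$$

to solve the variational inequality for $A-\gamma f$ over $\operatorname{Fix}(T)$. In 2007, S. Takahashi and W. Takahashi [20] and Plubtieng and Punpaeng [15] inserted the resolvent of (1) into iterations of this type. In 2009, Inchan [10] passed to a sequence $\{T_n\}$ and considered

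$$\begin{cases}u_n\in C,\quad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)T_nu_n,\end{cases}\tag{2}$$

with $C=H$ and

$$\alpha_n,\beta_n\in[0,1],\qquad r_n>0,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty.\tag{3}$$

His main result [10, Theorem 3.2] gives strong convergence when $\beta_n\to0$, $\liminf r_n>0$, the three parameter sequences have bounded variation, and $\{T_n\}$ has summable increments in the sense of Aoyama, Kimura, Takahashi and Toyoda [1]. In [10, Theorem 3.4], the condition $\beta_n\to0$ is replaced by $0<\liminf\beta_n\le\limsup\beta_n<1$.

Variation conditions can be dropped when the mappings are averaged or strongly quasi-nonexpansive; see Suzuki [18], Aoyama and Kohsaka [2], and Sulaver [17]. For general nonexpansive mappings, (3) is not enough even for Halpern's iteration; see Wittmann [21] and Suzuki [19] for sufficient conditions and necessary conditions on $\{\alpha_n\}$.

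The closest work on the resolvent parameters that we know is that of Sulaver [16]. For $A=I$, $\gamma=1$, $\beta_n=0$ and one strongly quasi-nonexpansive mapping $T$ with $I-T$ demiclosed at zero, it proves convergence when

$$\sum_{\{n:\ \alpha_n\ge\varepsilon r_n^2\}}\alpha_n<\infty\quad\text{for every }\varepsilon>0.\tag{4}$$

A planar skew example in [16] shows that the exponent $2$ is sharp. Condition (4) is a sufficient condition, and the theorem does not cover general nonexpansive mappings.

In this paper we obtain necessary and sufficient conditions for the class of *admissible* problems of Definition 2.2. This class contains the problems of [10], and it only requires the increments of $\{T_n\}$ to tend to zero. Theorem 3.4 shows that, under (3), the iteration (2) converges to the viscosity solution for all admissible problems and all $\{\beta_n\}$ with $\limsup\beta_n<1$ if and only if conditions (N) and (R) of Section 2 hold. The same conditions are exact for each fixed sequence $\beta_n=O(\alpha_n)$, including $\beta_n\equiv0$.

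Condition (N) excludes resonance of $\{\alpha_n\}$ on short intervals. Condition (R) says, roughly, that $\{r_n^2\}$ is large compared with $\{\alpha_n\}$ along Bohr sets. It is weaker than (4), and it shows that the arithmetic position of the small parameters matters, as well as their size and frequency (Corollary 3.6).

Necessity refers to the whole admissible class. For the smaller class of [10] we prove sufficiency and give a counterexample on arithmetic progressions. We do not treat the quasi-nonexpansive mappings of [16] that fail to be nonexpansive.

The proof borrows several ideas. We pass to limit measures on a sequence space, as in Furstenberg's correspondence principle [9] and the theory of asymptotic pseudotrajectories [8]. We use Baillon's averaging estimate [3] and the Fourier approach to weighted ergodic theorems of Blum and Eisenberg [5]. Condition (N) resembles the local Fourier uniformity of [13], and (R) is related to the piecewise Bohr sets of [4]. The skew bifunction in our counterexamples is that of [16, Example 5.2].

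## 2 Preliminary Notes

We assume (3) from now on, and we impose the usual conditions on $F$:

(A1) $F(x,x)=0$ for $x\in C$;

(A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$ for $x,y,w\in C$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

**Lemma 2.1** [6, 7] *Under (A1)–(A4), the first line of (2) determines a unique point $u_n=Q_{r_n}x_n$. Each $Q_r$ is firmly nonexpansive, and its fixed point set is the closed convex set $EP(F)$. If $w\in C$ and $F(y,w)\le0$ for all $y\in C$, then $w\in EP(F)$.*

**Definition 2.2** Let $F$ satisfy (A1)–(A4), and let $T_n:C\to H$ be nonexpansive. Let $A:H\to H$ be Lipschitz and $\overline\gamma$-strongly monotone, let $f:H\to H$ be $\kappa$-Lipschitz, and let $\gamma>0$ satisfy $\gamma\kappa<\overline\gamma$. The problem is *admissible* if

$$\Omega=EP(F)\cap\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$$

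and the following hold:

(T1) $\|T_{n+1}x-T_nx\|\to0$ uniformly on bounded subsets of $C$;

(T2) if $n_j\to\infty$, $y_j\in C$, $y_j\rightharpoonup y\in EP(F)$ and $y_j-T_{n_j}y_j\to0$, then $y\in\Omega$.

The set $\Omega$ is closed and convex, and $A-\gamma f$ is Lipschitz and strongly monotone. Hence there is a unique $z\in\Omega$, the *viscosity solution*, with

$$\langle(A-\gamma f)z,x-z\rangle\ge0\quad\text{for all }x\in\Omega.\tag{5}$$

In [10], the increments of $\{T_n\}$ are summable uniformly on bounded sets, and the limit mapping $T$ satisfies $\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)$. Then (T1) is clear, and (T2) follows from the demiclosedness of $I-T$.

An *interval* means a finite, possibly empty, interval of positive integers. Put $\alpha(I)=\sum_{n\in I}\alpha_n$. For a real sequence $\{b_n\}$ define

$$\mathcal L(b_n)=\lim_{m\to\infty}\ \sup\Big\{\sum_{n\in I}b_n:\ I\subset[m,\infty)\text{ an interval},\ \alpha(I)\le1\Big\}\in[0,\infty].$$

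This functional is subadditive. Since $\alpha_n\to0$, its finiteness or vanishing on a nonnegative sequence is preserved by shifts. By the Cauchy–Schwarz inequality,

$$\mathcal L(b_n^2)<\infty\ \Longrightarrow\ \mathcal L(\alpha_n|b_{n+k}|)=0\quad\text{for every }k\in\mathbf Z.\tag{6}$$

Let $\mathbf T=\mathbf R/\mathbf Z$, and let $|t|_{\mathbf T}$ be the distance from $t$ to $\mathbf Z$. For $0<\delta\le1/2$ put

$$\Delta_\delta(J)=\max_{|t|_{\mathbf T}\ge\delta}\Big|\sum_{n\in J}\alpha_ne^{2\pi int}\Big|,\qquad q_n^{\delta,K}=\frac1K\Delta_\delta\big([n,n+K)\big).$$

For $\theta\in\mathbf R^d$, the associated *Bohr set* is

$$B(\theta)=\{k\in\mathbf Z:\ |k\theta_j|_{\mathbf T}<1/d\ \text{ for }j=1,\dots,d\}.$$

For $D\subset\mathbf N$, let $D[d,K]$ be the set of those $n$ for which some $\theta\in\mathbf R^d$ satisfies

$$n+k\in D\quad\text{for all }k\in B(\theta)\text{ with }|k|\le K.$$

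These sets are contained in $D$ and decrease as $K$ increases. Our two conditions are:

**(N)** $\lim_{K\to\infty}\mathcal L(q_n^{\delta,K})=0$ for every $\delta\in(0,1/2]$.

**(R)** If $D\subset\mathbf N$ and $\mathcal L(r_n^2\,1_D(n))<\infty$, then $\lim_{K\to\infty}\mathcal L(\alpha_n1_{D[d,K]}(n))=0$ for every $d\ge1$.

**Lemma 2.3** *Let $a_n\ge0$ and $\tau>0$. If $a_{n+1}\le(1-\tau\alpha_n)a_n+b_n$ for large $n$ and $\mathcal L(b_n)=0$, then $a_n\to0$.*

**Proof.** Divide a tail of $\mathbf N$ on which $\tau\alpha_n\le1$ into consecutive intervals $I$ with $1/2\le\alpha(I)\le1$. Let $\eta_I\ge0$ be the largest sum of $b_n$ over a subinterval of $I$. Then $\eta_I\to0$.

Let $m=\min I$ and $N\in I$. The weights $\prod_{j=n+1}^N(1-\tau\alpha_j)$ lie in $[0,1]$ and increase with $n$. Iteration and summation by parts therefore give

$$a_{N+1}\le a_m\prod_{j=m}^N(1-\tau\alpha_j)+\eta_I.$$

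For $N=\max I$ the product is at most $e^{-\tau/2}$. So $a_n\to0$ along the left endpoints, and the same inequality gives $a_n\to0$. ⋄

For a complex measure $\sigma$ on $\mathbf T$, write $\widehat\sigma(k)=\int e^{2\pi ikt}\,d\sigma(t)$.

**Lemma 2.4** [11] *(a) If $U$ is an orthogonal operator and $a,b$ are vectors, then $\langle U^ka,b\rangle=\widehat\sigma(k)$ for a measure with $\|\sigma\|\le\|a\|\|b\|$. If $a=b$, then $\sigma\ge0$ and $\sigma(\{0\})$ is the squared norm of the projection of $a$ onto $\operatorname{Fix}(U)$.*

*(b) For every $\sigma$ and $t$, we have $\sigma(\{t\})=\lim_K\frac1K\sum_{k=0}^{K-1}\widehat\sigma(k)e^{-2\pi ikt}$.*

*(c) (Wiener) If $\sigma$ has no atoms, then $\frac1K\sum_{k=0}^{K-1}|\widehat\sigma(k)|^2\to0$.*

**Lemma 2.5** *For each $\theta\in\mathbf R^d$ there are an orthogonal operator $U$ on a separable real Hilbert space and a unit vector $a$ with the following properties. The sequence $p_\theta(k)=\langle U^ka,a\rangle$ takes values in $[0,1]$ and vanishes outside $B(\theta)$. Moreover, $p_\theta=\widehat{\nu_\theta}$ for a probability measure with $\nu_\theta(\{0\})\ge d^{-d}$.*

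**Proof.** Let $U$ be translation by $\theta$ on $L^2(\mathbf T^d)$. Let $a$ be the normalized indicator of the box $\{t:|t_j|_{\mathbf T}<1/(2d)\text{ for all }j\}$, which has measure $d^{-d}$. The box meets its translate by $k\theta$ only if $k\in B(\theta)$. Since $U1=1$, Lemma 2.4(a) gives $\nu_\theta(\{0\})\ge\langle a,1\rangle^2=d^{-d}$. ⋄

## 3 Main Results

The first lemma contains the estimates needed for convergence. The next two produce counterexamples.

**Lemma 3.1** *Consider an admissible problem, where (T1) may be omitted, and let $\limsup\beta_n<1$. Put*

$$g=\gamma f(z)-Az,\qquad y_n=T_nu_n,\qquad \mathcal E_n=\|x_n-u_n\|^2+\beta_n\|x_n-y_n\|^2.$$

*Then $\{x_n\}$ is bounded and $\mathcal L(\mathcal E_n)<\infty$. If $\mathcal L(\alpha_n\langle g,u_{n+1}-z\rangle)=0$, then $x_n\to z$ and $u_n\to z$.*

**Proof.** Put $a_n=\|x_n-z\|^2$. Lemma 2.1 gives

$$\|y_n-z\|^2\le\|u_n-z\|^2\le a_n-\|x_n-u_n\|^2.\tag{7}$$

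Fix $\gamma'\in(\gamma\kappa,\overline\gamma)$, and let $\ell$ be a Lipschitz constant of $A$. For small $t\ge0$, the mapping $I-tA$ has Lipschitz constant at most $(1-2t\overline\gamma+t^2\ell^2)^{1/2}\le1-t\gamma'$. Hence $(1-\beta_n)I-\alpha_nA$ is $(1-\beta_n-\alpha_n\gamma')$-Lipschitz for large $n$. With $\tau=\gamma'-\gamma\kappa$, it follows from (2) and (7) that

$$\|x_{n+1}-z-\alpha_ng\|\le(1-\tau\alpha_n)\|x_n-z\|$$

for large $n$. This proves boundedness. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ then gives

$$a_{n+1}\le(1-\tau\alpha_n)a_n+2\alpha_n\langle g,x_{n+1}-z\rangle.\tag{8}$$

Next, $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n+O(\alpha_n)$. Expanding the squared norm of the convex combination and using (7), we get

$$a_{n+1}\le a_n-(1-\beta_n)\mathcal E_n+O(\alpha_n).$$

Summation over intervals yields $\mathcal L(\mathcal E_n)<\infty$. By (6), $\mathcal L(\alpha_n\|x_{n+1}-u_{n+1}\|)=0$. The last assertion now follows from (8), Lemma 2.3 and (7). ⋄

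Suppose that $H$ contains orthonormal vectors $e_0,e_1$. Put

$$\Lambda x=\langle x,e_0\rangle e_1-\langle x,e_1\rangle e_0,\qquad F_\chi(x,y)=\chi\langle\Lambda x,y-x\rangle,\qquad\chi\in\{0,1\}.$$

Both bifunctions satisfy (A1)–(A4) on $C=H$. We have $EP(F_0)=H$ and $EP(F_1)=\{e_0,e_1\}^\perp$.

**Lemma 3.2** *Let $T_n$ be linear operators with $\|T_n\|\le1$ and range in $e_1^\perp$. Let $\zeta_n\perp e_1$ be unit vectors with $T_n\zeta_n=\zeta_{n+1}$, and put $s_n=\langle\zeta_n,e_0\rangle$. Suppose that*

$$\mathcal L(\beta_n)<\infty,\qquad\mathcal L(\chi r_n^2|s_n|)<\infty,\qquad\mathcal L(\alpha_ns_{n+1})>0.$$

*Then the sequence (2) with $F=F_\chi$, $A=I$, $\gamma=1$, $f\equiv e_0$ and $x_1=0$ does not converge strongly to $0$.*

**Proof.** We have $\|T_n^*\zeta_{n+1}\|\le1$ and $\langle T_n^*\zeta_{n+1},\zeta_n\rangle=1$, so $T_n^*\zeta_{n+1}=\zeta_n$. All $x_n$ are orthogonal to $e_1$, and $u_n=(I+\chi r_n\Lambda)^{-1}x_n$. With $h_n=\langle x_n,\zeta_n\rangle$, this gives

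$$\langle T_nu_n,\zeta_{n+1}\rangle=\langle u_n,\zeta_n\rangle=h_n-\frac{\chi r_n^2}{1+r_n^2}\langle x_n,e_0\rangle s_n.$$

Taking the inner product of (2) with $\zeta_{n+1}$, we obtain

$$|h_{n+1}-h_n-\alpha_ns_{n+1}|\le\big(\alpha_n+2\beta_n+\chi r_n^2|s_n|\big)\|x_n\|.$$

If $x_n\to0$, summation over intervals gives $\mathcal L(\alpha_ns_{n+1})=0$, a contradiction. ⋄

For an interval $J$, let $\partial J$ consist of the points of $J$ at distance less than $2\sqrt{|J|}+1$ from one of its endpoints. Then $|\partial J|\le8\sqrt{|J|}$.

**Lemma 3.3** *Let $\mathcal J$ be an infinite family of disjoint intervals, called blocks, whose lengths tend to infinity. For each block $J$ let*

$$p_J(n)=\langle U_J^na_J,b_J\rangle,$$

*where $U_J$ is an orthogonal operator on a separable real Hilbert space $H_J$ and $a_J,b_J$ are unit vectors. Then there are a separable space $H$ and $e_0,e_1,T_n,\zeta_n,s_n$ as in the first two sentences of Lemma 3.2, such that:*

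*(a) $s_n=0$ outside the blocks, and $|s_n|\le|p_J(n)|$ for $n\in J$.*

*(b) If an interval $I$ contains every block that it meets, then*

$$\sum_{n\in I}\alpha_ns_{n+1}\ge\sum_{J\in\mathcal J,\,J\subset I}\Big(\sum_{n\in J}\alpha_np_J(n+1)-2\alpha(\partial J)\Big).$$

*(c) Conditions (T1) and (T2) hold for $F_1$, with $\Omega=\{0\}$. They also hold for $F_0$, with $\Omega=\{0\}$, if every $U_J$ is a plane rotation through an angle $2\pi t_J$ and $\inf_J|t_J|_{\mathbf T}>0$.*

**Proof.** Identify all the vectors $b_J$ with one vector $e_0$, and form

$$H=\mathbf Re_0\oplus\mathbf Re_1\oplus\mathbf Re_2\oplus\bigoplus_J(H_J\ominus\mathbf Re_0).$$

Let $\Pi_J$ and $\Pi$ be the orthogonal projections onto $H_J$ and $\mathbf Re_2$.

For $n\in J$, let $\rho_n$ be the distance from $n$ to the nearer endpoint of $J$, divided by $\sqrt{|J|}$. Put $\rho_n=0$ outside the blocks. Define

$$\psi_n=\min\{1,\rho_n\},\qquad\varphi_n=\frac\pi2\min\{1,(\rho_n-1)^+\},$$

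$$V_n=\psi_nU_J\Pi_J-\Pi,\qquad\zeta_n=\sin\varphi_n\,U_J^na_J+(-1)^n\cos\varphi_n\,e_2.$$

Here $J$ is the block containing $n$, and the terms involving $J$ are omitted if there is no such block.

Both $\psi_n$ and $\varphi_n$ vanish at the ends of the blocks, and their increments tend to zero. Also $\psi_n=1$ whenever $\varphi_n>0$. Hence $\|V_n\|\le1$, $\|V_{n+1}-V_n\|\to0$, and $V_n\zeta_n$ is a unit vector with

$$\|\zeta_{n+1}-V_n\zeta_n\|\le|\varphi_{n+1}-\varphi_n|\to0.$$

Let $R_n$ rotate a plane in $e_1^\perp$ so as to carry $V_n\zeta_n$ to $\zeta_{n+1}$, and fix the orthogonal complement of that plane. Put $T_n=R_nV_n$. Then $T_n\zeta_n=\zeta_{n+1}$ and $\|T_n-V_n\|\to0$, so (T1) holds.

For $n\in J$ we have $s_n=p_J(n)\sin\varphi_n$, which gives (a). We have $s_{n+1}=p_J(n+1)$ for $n\in J\setminus\partial J$, and $s_{n+1}=0$ when $n$ lies in no block. This gives (b).

For (c), let $y_j\rightharpoonup y$ and $y_j-T_{n_j}y_j\to0$ with $n_j\to\infty$. Then $y_j-V_{n_j}y_j\to0$. If $h=e_1$, or $h\in H_J\ominus\mathbf Re_0$ for a fixed $J$, then $V_n^*h=0$ for large $n$, so $y\perp h$. Since $V_n^*e_2=-e_2$, also $y\perp e_2$. Thus $y\in\mathbf Re_0$, and $y\in EP(F_1)$ forces $y=0$.

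In the case of plane rotations, $|1-\psi e^{2\pi it_J}|$ is bounded away from zero uniformly in $J$ and $\psi\in[0,1]$. So the operators $I-V_n$ are uniformly bounded below, and again $y=0$. In both cases $0\in\Omega$, and taking constant sequences $y_j$ shows that $\Omega=\{0\}$. ⋄

**Theorem 3.4** *Let $\{\alpha_n\}$ and $\{r_n\}$ satisfy (3). The following are equivalent.*

*(i) Conditions (N) and (R) hold.*

*(ii) For every admissible problem, every $x_1\in H$ and every $\{\beta_n\}\subset[0,1]$ with $\limsup\beta_n<1$, the sequences $\{x_n\}$ and $\{u_n\}$ in (2) converge strongly to the solution $z$ of (5).*

*(iii) There is $\{\beta_n\}\subset[0,1]$ with $\mathcal L(\beta_n)<\infty$ such that $x_n\to z$ for every admissible problem with $C=H$ separable, $T_n$ linear, $F$ bilinear, $A=I$, $\gamma=1$, $f$ constant and $x_1=0$.*

**Proof.** Taking $\beta_n\equiv0$ shows that (ii) implies (iii).

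**(i) implies (ii).** We use the notation of Lemma 3.1. It suffices to show that $\mathcal L(\alpha_n\langle g,u_{n+1}-z\rangle)=0$. Suppose not. Then there are $\eta>0$ and intervals $I_j$ with $\min I_j\to\infty$, $\alpha(I_j)\le1$ and

$$\sum_{n\in I_j}\alpha_n\langle g,u_{n+1}-z\rangle\ge\eta.$$

*Step 1. A limit measure.* Put $\varepsilon_n=\|u_{n+1}-T_nu_n\|$. By (2),

$$\varepsilon_n\le\|u_{n+1}-x_{n+1}\|+\beta_n\|x_n-y_n\|+O(\alpha_n),$$

so $\mathcal L(\varepsilon_n^2)<\infty$. Set $u_n=u_1$ and $\varepsilon_n=0$ for $n\le0$.

Let $R=\sup_n\|x_n-z\|$, and let $X\subset C$ be the closed convex hull of $\{u_n\}$. It is bounded and separable, hence compact and metrizable in the weak topology. Consider the compact metrizable space

$$Z=X^{\mathbf Z}\times[-R^2,R^2]^{\mathbf Z\times\mathbf Z}\times[0,4R]^{\mathbf Z}$$

and its points

$$\xi_n=\Big((u_{n+k})_k,\ (\langle u_{n+k}-z,u_{n+l}-z\rangle)_{k,l},\ (\varepsilon_{n+k})_k\Big).$$

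Denote the first two families of coordinates by $w_k$ and $G(k,l)$. The shift $S$ is a homeomorphism of $Z$ with $S\xi_n=\xi_{n+1}$.

After passing to a subsequence, the measures $\sum_{n\in I_j}\alpha_n\delta_{\xi_n}$ converge weak$^*$ to a measure $P$ of mass at most one, and

$$\int\langle g,w_1-z\rangle\,dP\ge\eta.\tag{9}$$

Let $Y$ be the set of cluster points of $\{\xi_n\}$, as $n\to\infty$, whose third family of coordinates is zero. It is compact and $SY=Y$. By (6), $P$ is carried by $Y$. If $\xi=\lim_i\xi_{n_i}\in Y$ with $n_i\to\infty$, then (T1) gives

$$\|u_{n_i+k+1}-T_{n_i}u_{n_i+k}\|\to0\quad\text{for every }k\in\mathbf Z.\tag{10}$$

*Step 2. Two consequences of (N).* The measure $P$ need not be shift invariant, and (N) serves as a substitute. Fix $K$. Let $P_k$ be the image of $P$ under $S^{-k}$, and put $\overline P_K=\frac1K\sum_{k=0}^{K-1}P_k$. Write $dP_k=K\mu_k\,d\overline P_K$, where $\mu=(\mu_0,\dots,\mu_{K-1})$ is a Borel function whose values are probability vectors. For bounded Borel $h$,

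$$\int h\,dP=\int\sum_{k=0}^{K-1}\mu_k(\xi)\,h(S^k\xi)\,d\overline P_K(\xi).\tag{11}$$

Shift invariant functions have the same integral with respect to $P$ and $\overline P_K$.

On $\mathbf R^K$ consider the seminorm $\|a\|_\delta=\max_{|t|_{\mathbf T}\ge\delta}|\sum_ka_ke^{2\pi ikt}|$. Since $\alpha_n\to0$, the vector measures

$$\sum_{n\in I_j}(\alpha_n,\dots,\alpha_{n+K-1})\,\delta_{\xi_n}$$

converge weak$^*$ to $(P_0,\dots,P_{K-1})$. Total variation with respect to a seminorm is a supremum of weak$^*$ continuous functionals, and so is lower semicontinuous. Therefore

$$\int\|\mu\|_\delta\,d\overline P_K\le\mathcal L(q_n^{\delta,K}).\tag{12}$$

We deduce two facts.

**(a)** *If $h\ge0$ is Borel on $Y$ and $\sum_{k\ge0}h\circ S^k\le M$ on $Y$, then $\int h\,dP=0$.*

Indeed, Fourier inversion gives $\max_k\mu_k\le2\delta+\|\mu\|_\delta$. By (11) and (12),

$$\int h\,dP\le M\big(2\delta+\mathcal L(q_n^{\delta,K})\big).$$

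Let $K\to\infty$ and then $\delta\to0$.

**(b)** *Let $h$ be Borel on an invariant Borel set carrying $P$. Suppose that on this set $h(S^k\xi)=\widehat{\sigma_\xi}(k)$ for all $k\in\mathbf Z$, with $\|\sigma_\xi\|\le M$. Then*

$$\int h\,dP=\int\overline h\,dP,\qquad\text{where }\ \overline h=\lim_N\frac1N\sum_{k=0}^{N-1}h\circ S^k.$$

By Lemma 2.4(b), $\overline h(\xi)=\sigma_\xi(\{0\})$. The function $\xi\mapsto\int\phi\,d\sigma_\xi$ is Borel for trigonometric polynomials $\phi$, and hence for continuous $\phi$. Taking a countable supremum shows that

$$\omega_\delta(\xi)=|\sigma_\xi|(\{0<|t|_{\mathbf T}<\delta\})$$

is Borel. Both $\overline h$ and $\omega_\delta$ are invariant, because $d\sigma_{S\xi}=e^{2\pi it}d\sigma_\xi$. Moreover,

$$\Big|\sum_k\mu_k\,h\circ S^k-\overline h\Big|\le M\|\mu\|_\delta+\omega_\delta.$$

By (11) and (12),

$$\Big|\int(h-\overline h)\,dP\Big|\le M\mathcal L(q_n^{\delta,K})+\int\omega_\delta\,dP.$$

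Let $K\to\infty$ and then $\delta\to0$, using dominated convergence. This proves (b).

*Step 3. Almost periodicity.* Put $\Gamma(k,l)=G(k,k)-2G(k,l)+G(l,l)$. By (10), nonexpansiveness and $T_nz=z$, the functions

$$G(k,k)-G(k+1,k+1)\quad\text{and}\quad\Gamma(k,l)-\Gamma(k+1,l+1)$$

are nonnegative on $Y$. Their sums along forward orbits telescope and are at most $4R^2$. By (a), they vanish almost everywhere. Thus $P$ is carried by the compact invariant set

$$Y_0=\{\xi\in Y:\ G(k+1,l+1)=G(k,l)\text{ for all }k,l\}.$$

Fix $v\in H$ and put $s_k=\langle w_k-z,v\rangle$. On $Y_0$ the kernel $G$ is positive semidefinite, and

$$\Big|\sum_kc_ks_k\Big|^2\le\|v\|^2\sum_{k,l}c_kc_lG(k,l)$$

for finitely supported real $\{c_k\}$. Both properties hold at each $\xi_n$ and pass to limits. In the Hilbert space generated by the kernel $G$, the shift is an orthogonal operator $U$. The Riesz representation theorem gives $s_k=\langle U^ka,b\rangle$ with $\|a\|\le R$ and $\|b\|\le\|v\|$. Hence

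$$s_k(\xi)=\widehat{\sigma_\xi}(k),\qquad\|\sigma_\xi\|\le R\|v\|.\tag{13}$$

Since $v$ is arbitrary, Lemma 2.4(b) shows that the weak limit

$$\overline w=\lim_K\frac1K\sum_{k=0}^{K-1}w_k\in X$$

exists on $Y_0$. It is Borel and invariant.

Let $\sigma_\xi^c$ be the nonatomic part of $\sigma_\xi$. By Lemma 2.4(b), the set $\{(\xi,t):\sigma_\xi(\{t\})=0\}$ is Borel. A monotone class argument then shows that $\xi\mapsto\widehat{\sigma_\xi^c}(k)$ is Borel.

Apply (b) to $h(\xi)=|\widehat{\sigma_\xi^c}(k)|^2$. Its hypothesis holds because Fourier transforms of measures are closed under products and complex conjugation. By Wiener's lemma, $\overline h=0$, and so $h=0$ almost everywhere. As this holds for every $k$, the measure $\sigma_\xi$ is almost surely atomic. Thus, almost surely,

$$s_k=\sum_{j\ge1}c_je^{2\pi ikt_j}\quad(k\in\mathbf Z),\qquad\sum_j|c_j|<\infty,\tag{14}$$

where $c_j$ and $t_j$ depend on $\xi$.

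*Step 4. We have $\overline w\in EP(F)$ almost surely.* Let $w\in X\setminus EP(F)$. By Lemma 2.1, there are $y\in C$ and $c>0$ with $F(y,w)>c$. Separate $w$ from the closed convex set $\{x\in C:F(y,x)\le c\}$. This gives a relatively open set

$$O=\{x\in X:\langle x-z,v\rangle>\lambda\}$$

that contains $w$ and on which $F(y,\cdot)>c$. Countably many such sets cover $X\setminus EP(F)$. It is therefore enough to show that $P(\overline w\in O)=0$ for each of them.

Put $D=\{n\ge1:u_n\in O\}$. For $n\in D$, (A2) and (2) give

$$c<F(y,u_n)\le\frac1{r_n}\|y-u_n\|\,\|u_n-x_n\|.$$

Thus $r_n^21_D(n)=O(\mathcal E_n)$, and $\mathcal L(r_n^21_D(n))<\infty$.

Let $W_{d,K}\subset Z$ be the set of points for which some $\theta\in\mathbf R^d$ satisfies $w_k\in O$ for all $k\in B(\theta)$ with $|k|\le K$. This set is open. For $n>K$, we have $\xi_n\in W_{d,K}$ exactly when $n\in D[d,K]$. Weak$^*$ convergence gives

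$$P(W_{d,K})\le\mathcal L(\alpha_n1_{D[d,K]}(n)).$$

By (R),

$$P\Big(\bigcap_KW_{d,K}\Big)=0\quad\text{for every }d.\tag{15}$$

Suppose that (14) holds and $s_0>\lambda$. With $\theta=(t_1,\dots,t_d)$, every $k\in B(\theta)$ satisfies

$$|s_k-s_0|\le\frac{2\pi}d\sum_j|c_j|+2\sum_{j>d}|c_j|.$$

For large $d$ the right side is less than $s_0-\lambda$, and then $\xi\in\bigcap_KW_{d,K}$. So (15) shows that $s_0\le\lambda$ almost surely.

The set $E=\{\xi\in Y_0:\overline w\in O\}$ is invariant. By (13), we may apply (b) to $1_E(s_0-\lambda)$. This gives

$$\int_E\big(\langle\overline w-z,v\rangle-\lambda\big)\,dP=\int_E(s_0-\lambda)\,dP\le0.$$

The integrand on the left is positive, so $P(E)=0$.

*Step 5. Conclusion.* Let $\xi=\lim_i\xi_{n_i}\in Y_0$ and fix $K$. Put

$$m_i=\frac1K\sum_{k=0}^{K-1}u_{n_i+k},\qquad m_i'=T_{n_i}m_i.$$

By (10),

$$\|u_{n_i+k+1}-m_i'\|^2\le\|u_{n_i+k}-m_i\|^2+o(1).$$

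Sum over $0\le k<K$ and use the identity

$$\sum_{k=0}^{K-1}\|u_{n_i+k}-m_i'\|^2=\sum_{k=0}^{K-1}\|u_{n_i+k}-m_i\|^2+K\|m_i-m_i'\|^2.$$

We obtain

$$K\|m_i-T_{n_i}m_i\|^2\le\|u_{n_i}-m_i'\|^2+o(1)\le4R^2+o(1).$$

Also $m_i\rightharpoonup\frac1K\sum_{k=0}^{K-1}w_k$. Since $X$ is weakly metrizable, a diagonal choice as $K\to\infty$ gives indices $n_j'\to\infty$ and points $y_j'\rightharpoonup\overline w$ in $X$ with $y_j'-T_{n_j'}y_j'\to0$.

By Step 4 and (T2), $\overline w\in\Omega$ almost surely. Finally, (b), (13) and (5) give

$$\int\langle g,w_1-z\rangle\,dP=\int\langle g,\overline w-z\rangle\,dP\le0,$$

contrary to (9). This proves (ii).

**(iii) implies (i).** Fix any $\{\beta_n\}$ with $\mathcal L(\beta_n)<\infty$, and suppose that (i) fails. We construct a problem of the type in (iii) with $z=0$ and $x_n\not\to0$.

There are $K$ partitions of $\mathbf Z$ into consecutive intervals of length $K$. Given an interval $I$ with $\alpha(I)\le1$, consider the members $J$ of such a partition that are contained in $I$. Averaging over the $K$ partitions gives

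$$\operatorname{mean}\sum_{J\subset I}\Delta_\delta(J)=\sum_{n:\,[n,n+K)\subset I}q_n^{\delta,K},\qquad\operatorname{mean}\sum_{J\subset I}2\alpha(\partial J)\le\frac{16}{\sqrt K}.\tag{16}$$

*Case 1. (N) fails.* There are $\delta,c>0$ and $K_j\to\infty$ with $\mathcal L(q_n^{\delta,K_j})>c$. For fixed $K$ we have $q_n^{\delta,K}\to0$. Hence we can choose successive disjoint intervals $I_j$ with $\alpha(I_j)\le1$ for which the first mean in (16), with $K=K_j$, exceeds $c$. For each $j$, some partition then satisfies

$$\sum_{J\subset I_j}\big(\Delta_\delta(J)-2\alpha(\partial J)\big)\ge c-\frac{16}{\sqrt{K_j}}.$$

Take all these intervals $J$ as blocks. For each block, choose $|t_J|_{\mathbf T}\ge\delta$ and a phase $\phi_J$ such that $p_J(n)=\cos(2\pi nt_J+\phi_J)$ satisfies

$$\sum_{n\in J}\alpha_np_J(n+1)=\Delta_\delta(J).$$

This $p_J$ is a matrix coefficient of the plane rotation through $2\pi t_J$. Lemma 3.3 gives an admissible problem with $F=F_0$, $z=0$ and $\mathcal L(\alpha_ns_{n+1})\ge c$. By Lemma 3.2, $x_n\not\to0$.

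*Case 2. (N) holds and (R) fails.* There are $D$, $d$ and $c>0$ such that

$$\mathcal L(r_n^21_D(n))<\infty,\qquad\mathcal L(\alpha_n1_{D[d,K]}(n))>c\quad\text{for all }K.$$

Put $\pi_d=d^{-d}$, $M=2d^d$ and $\varepsilon=c\pi_d/(16M)$.

Fix $j$. Starting from $\delta_0=1/2$, use (N) to choose successively integers $j\le K_1<\dots<K_M$ and numbers $\delta_l=1/(4K_l)$ such that

$$\mathcal L(q_n^{\delta_{l-1},K_l})<\varepsilon,\qquad\frac{16}{\sqrt{K_l}}<\varepsilon\qquad(1\le l\le M).$$

Then choose an interval $I_j$, to the right of $I_1,\dots,I_{j-1}$, with $\alpha(I_j)\le1$ and

$$\alpha(I_j\cap D[d,K_M])>c,\qquad\sum_{n\in I_j}q_n^{\delta_{l-1},K_l}<\varepsilon\quad(1\le l\le M),\qquad2K_M\max_{n\in I_j}\alpha_n<\frac c{2M}.$$

For each $n\in I_j\cap D[d,K_M]$, choose $\theta(n)$ as in the definition of that set. The $M$ sets $\{\delta_l<|t|_{\mathbf T}<\delta_{l-1}\}$ are disjoint, so one of them has $\nu_{\theta(n)}$-measure at most $1/M=\pi_d/2$. Hence there are an index $l$ and a set $N\subset I_j\cap D[d,K_M]$ with $\alpha(N)>c/M$ such that

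$$\nu_{\theta(n)}(\{\delta_l<|t|_{\mathbf T}<\delta_{l-1}\})\le\frac{\pi_d}2\quad\text{for all }n\in N.\tag{17}$$

By (16), some partition into intervals of length $K_l$ satisfies

$$\sum_{J\subset I_j}\big(\Delta_{\delta_{l-1}}(J)+2\alpha(\partial J)\big)\le2\varepsilon.$$

Keep as blocks those $J\subset I_j$ that meet $N$. At most two members of the partition meet $I_j$ without being contained in it, so the blocks have total $\alpha$-mass at least $c/(2M)$.

In each block choose $n_J\in N$, and put $p_J(n)=p_{\theta(n_J)}(n-n_J)$. By Lemma 2.5, this sequence has the form required in Lemma 3.3, and

$$\sum_{n\in J}\alpha_np_J(n+1)=\int\sum_{n\in J}\alpha_n\cos\big(2\pi(n+1-n_J)t\big)\,d\nu_{\theta(n_J)}(t).$$

We split the integral into three parts.

- On $|t|_{\mathbf T}\le\delta_l$, all the cosines are nonnegative because $|n+1-n_J|\le K_l$. The atom at zero contributes at least $\pi_d\,\alpha(J)$.
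- By (17), the region $\delta_l<|t|_{\mathbf T}<\delta_{l-1}$ contributes at least $-\pi_d\,\alpha(J)/2$.
- The remaining region contributes at least $-\Delta_{\delta_{l-1}}(J)$.

Summing over the blocks in $I_j$, we obtain

$$\sum_J\Big(\sum_{n\in J}\alpha_np_J(n+1)-2\alpha(\partial J)\Big)\ge\frac{c\pi_d}{4M}-2\varepsilon=\frac{c\pi_d}{8M}.$$

Carry out this construction for every $j$, and apply Lemma 3.3 to all the blocks. We get an admissible problem with $F=F_1$, $z=0$ and $\mathcal L(\alpha_ns_{n+1})>0$.

If $s_n\ne0$, then $n$ lies in a block $J$ and $n-n_J\in B(\theta(n_J))$. By the choice of $\theta(n_J)$, this forces $n\in D$. Thus $\mathcal L(r_n^2|s_n|)<\infty$, and Lemma 3.2 gives $x_n\not\to0$. ⋄

The first corollary contains Theorems 3.2 and 3.4 of [10]. It has no variation condition on $\{r_n\}$ or $\{\beta_n\}$.

**Corollary 3.5** *Consider an admissible problem and assume (3). Suppose that $\limsup\beta_n<1$, that (4) holds, and that*

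$$|\alpha_{n+1}-\alpha_n|\le o(\alpha_n)+c_n\quad\text{with }c_n\ge0,\ \sum_nc_n<\infty.$$

*Then $x_n\to z$ and $u_n\to z$. Condition (4) holds, in particular, if $\liminf r_n>0$ or $\alpha_n/r_n^2\to0$.*

**Proof.** We have $\mathcal L(|\alpha_{n+1}-\alpha_n|)=0$. Summation by parts gives

$$q_n^{\delta,K}\le\frac1{K\sin\pi\delta}\Big(\alpha_n+\sum_{k=0}^{K-1}|\alpha_{n+k+1}-\alpha_{n+k}|\Big).$$

Hence $\mathcal L(q_n^{\delta,K})\le1/(K\sin\pi\delta)$, and (N) holds.

By (4), $\mathcal L(\alpha_n1_D(n))\le\varepsilon\,\mathcal L(r_n^21_D(n))$ for every $\varepsilon>0$. Since $D[d,K]\subset D$, condition (R) follows. ⋄

The second corollary shows that the density of the small parameters does not decide convergence.

**Corollary 3.6** *Assume (3) and (N).*

*(a) Let $\omega$ be irrational, let $0<\eta<1$, and let $E$ be the set of $n$ for which the fractional part of $n^2\omega$ is less than $\eta$. This set has density $\eta$. If $\inf_{n\in E}r_n>0$, then statement (ii) of Theorem 3.4 holds, whatever the other values $r_n>0$ are.*

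*(b) Suppose that $r_n^2=O(\alpha_n)$ along a progression $n\equiv n_0\pmod m$, and that $\mathcal L(\beta_n)<\infty$. Then $x_n\not\to z$ for an admissible problem in $\mathbf R^{m+1}$ in which all $T_n$ equal one linear mapping.*

**Proof.** (a) Fix $d$. We first find $K$ such that $n+(B(\theta)\cap[0,K))$ meets $E$ for all $n$ and all $\theta\in\mathbf R^d$. By Lemma 2.5,

$$2\sum_{k=0}^{K-1}p_\theta(k)\ge\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)p_\theta(k)=\frac1K\int\Big|\sum_{k=0}^{K-1}e^{2\pi ikt}\Big|^2d\nu_\theta\ge Kd^{-d}.$$

For each integer $l\ne0$, van der Corput's inequality gives

$$\frac1K\sum_{k=0}^{K-1}e^{2\pi i(l\omega k^2+tk)}\to0\quad\text{uniformly in }t.$$

Integrate against $\nu_\theta$ and approximate by trigonometric polynomials. It follows that, for every continuous $h$ on $\mathbf T$,

$$\frac1K\sum_{k=0}^{K-1}p_\theta(k)\Big(h((n+k)^2\omega)-\int h\Big)\to0$$

uniformly in $n$ and $\theta$. Take $h\ge0$ nonzero and supported in $(0,\eta)$. For large $K$, some $k\in[0,K)$ then has $p_\theta(k)>0$ and $n+k\in E$, as required.

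Now let $\mathcal L(r_n^21_D(n))<\infty$. Then $\mathcal L(1_{D\cap E}(n))<\infty$. Every point of $D[d,K]$ lies within distance $K$ of $D\cap E$, so $\mathcal L(1_{D[d,K]}(n))<\infty$. Since $\alpha_n\to0$, condition (R) follows.

(b) Let $T$ permute an orthonormal basis of $e_1^\perp\subset\mathbf R^{m+1}$ cyclically, with $e_0$ one of the basis vectors, and let $Te_1=0$. With $F=F_1$, the problem is admissible and $\Omega=\{0\}$.

Put $\zeta_n=T^ke_0$, where $0\le k<m$ and $k\equiv n-n_0\pmod m$. Then $s_n$ is the indicator of the progression, and $\mathcal L(r_n^2s_n)<\infty$.

For $0<l<m$ and intervals $I$ with $\alpha(I)\le1$, averaging over $K$ shifts gives

$$\Big|\sum_{n\in I}\alpha_ne^{2\pi inl/m}\Big|\le\sum_{n\in I}q_n^{1/m,K}+o(1)\quad\text{as }\min I\to\infty.$$

By (N), each residue class modulo $m$ therefore has mass $\alpha(I)/m+o(1)$ in $I$. Hence $\mathcal L(\alpha_ns_{n+1})=1/m$, and Lemma 3.2 applies. ⋄

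Finally, suppose that $\{\beta_n\}$ stays away from $0$ and $1$, as in [10, Theorem 3.4]. Then (N) and (T1) can be dropped, and only the case $d=1$ of (R) is needed. In that case $B(\theta)=\mathbf Z$, so $D[1,K]=\{n:[n-K,n+K]\subset D\}$. We claim only sufficiency here.

**Theorem 3.7** *Consider an admissible problem, where (T1) may be omitted. Assume (3), $0<\liminf\beta_n\le\limsup\beta_n<1$, and (R) for $d=1$. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $z$.*

**Proof.** Lemma 3.1 now also gives $\mathcal L(\|x_n-y_n\|^2)<\infty$. Hence

$$\varepsilon_n=\|u_n-T_nu_n\|+\|u_{n+1}-T_nu_n\|$$

satisfies $\mathcal L(\varepsilon_n^2)<\infty$. Suppose that $\mathcal L(\alpha_n\langle g,u_{n+1}-z\rangle)>0$. Construct $P$ and $Y$ as in Step 1 of the proof of Theorem 3.4, using this $\varepsilon_n$. Then (9) holds.

On $Y$ all the $w_k$ are equal, and $w_0$ is a weak limit of points $u_{n_i}$ with $u_{n_i}-T_{n_i}u_{n_i}\to0$. For each set $O$ of Step 4, we have $Y\cap\{w_0\in O\}\subset\bigcap_KW_{1,K}$. The proof of (15) for $d=1$ uses neither (N) nor (T1), so this set is $P$-null.

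Thus $w_0\in EP(F)$ almost surely, and (T2) gives $w_1=w_0\in\Omega$ almost surely. By (5), this contradicts (9). Lemma 3.1 completes the proof. ⋄
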